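# Transition Transfer $Q$-Learning without Coverage: Minimax Exponents for Sparse Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a target Markov decision process (MDP) differs from a known source in $k$ of its $p$ transition features. We determine how fast it can be learned, at a cost independent of $p$, with no assumption on eigenvalues, coverage, the rank of the source or the number of actions. Gains that exist only because of a change cannot in general be found at such a cost. The rest of the optimal value can be attained. If undoing changes never lowers the optimal value, as when the source omits failure modes, the minimax regret over $N$ episodes has exponent exactly $1-1/(2k+2)$ for features of bounded Euclidean norm. If the changes can also be told apart from the next state, the exponent is exactly $3/4$ for every $k$, with logarithmic dependence on $p$. Observing transitions can therefore be exponentially more useful than observing values. Both rates are attained in polynomial time. The second algorithm also gives $\sqrt N$ regret in polynomial time for observable sparse linear MDPs with arbitrarily correlated features.

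## 1 Introduction

The promise of transfer reinforcement learning (RL) is that the cost of a new task should depend on how much has changed, however large the task is. In supervised learning, sparsity delivers on this promise. An RL agent has a further difficulty, since it must reach the places where the change matters.

Take a warehouse robot trained in a simulator. Its designers can list a great many conditions under which the simulator might be wrong, involving floor surfaces, loads and speeds. A few of these really do make the robot slip or stall. The robot cannot test every condition, and the conditions it meets are strongly correlated. We would still like it to find a good route quickly.

Chai, Chen and Yang (2025) model such tasks as composite MDPs whose transition cores differ in $e$ entries. Given enough source data, they state a target regret of $\tilde O(\sqrt{eH^5N})$. Their proof assumes a lower bound on the least eigenvalue of the $p\times p$ empirical Gram matrix. That condition cannot hold before $p$ transitions have been seen, and it removes the need to explore. They ask for weaker assumptions, and for other sparsity patterns such as row sparsity.

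We drop the condition. We allow $k$ rows of the core to change, and we let the source and the action set be arbitrary. Call an MDP that contains only some of the changes a *hybrid*. The *windfall* $\Delta\ge0$ is the optimal value of the target minus the least optimal value of a hybrid. Our bounds are as follows, up to logarithms and factors polynomial in $k$, $H$ and the regularity constants.

| Changes | Regret | Tightness |
|---|---|---|
| Any $k$ rows | $N\Delta+N^{1-1/(2k+2)}$ | Both terms are necessary |
| $k$ observable rows | $N\Delta+N^{3/4}$ | Both terms are necessary |
| $k$ observable rows, any windfall | $\sqrt{\min\{p,C_{\rm cov}\}\,N}$ | Tight in the worst case |

Here $C_{\rm cov}$ is the coverability of the target. Observability means that the changed rows have linearly independent, well-conditioned effects on the next state. It places no condition on the features.

The paper makes three contributions.

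- **The minimax exponent of dimension-free transfer** (Theorems 1 and 2). The upper bound does not involve $p$ at all.
- **An exponential benefit from observing transitions** (Theorem 3). When $\Delta=0$, average regret $\varepsilon$ takes about $\varepsilon^{-(2k+2)}$ episodes in general, and $\mathrm{poly}(k)\,\varepsilon^{-4}$ episodes under observability.
- **Efficient $\sqrt N$ regret without eigenvalue conditions** (Theorem 4). The method is a form of optimism that needs at most $p+1$ planning runs, although there are $\binom pk$ possible supports.

### 1.1 Related Work

**Transfer RL.** The closest predecessor of Theorem 1 is Jiang (2018), who studies tabular simulators that are wrong at a few state-action pairs. He shows that a single error can make a simulator useless. He also obtains sample complexity independent of the size of the MDP under a condition on partially repaired models, and our hybrids are adapted from that idea. Other work treats small dynamics shifts (Wagenmaker et al., 2024; Zhang and Sinclair, 2026) or structured reward differences (Chen et al., 2026).

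With features, a surprising transition no longer reveals which coordinate changed. This ambiguity produces the exponents above.

**Single-task RL under sparsity.** Sparse linear bandits with arbitrary action sets have minimax regret $\tilde\Theta(\sqrt{kpN})$ (Abbasi-Yadkori et al., 2012; Lattimore and Szepesvári, 2020), which is vacuous for $p\ge N$. For sparse linear MDPs, Hao et al. (2021) obtain $N^{2/3}$ regret given an exploratory policy. Kim et al. (2024) obtain $\sqrt N$ under a restricted eigenvalue condition. Golowich et al. (2024) need neither, and give a polynomial-time algorithm whose sample complexity is polynomial in $k$, $\log p$, $1/\varepsilon$ and the number of actions. Coverability yields $\sqrt N$ regret by a search over the whole function class (Xie et al., 2023).

Theorems 1 and 3 do not pay for the number of actions. Theorem 4 adds observability and obtains $\sqrt N$ regret in polynomial time.

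**Variable selection with several responses.** With one response and an arbitrary design, even approximate variable selection is computationally hard (Foster et al., 2015). Random supports are easier (Chandrasekaran et al., 2025). The MUSIC method exploits several linearly independent responses by testing each feature against their span (Schmidt, 1986; Feng and Bresler, 1996; Lee et al., 2012).

Our screening step is a noise-tolerant form of that test. An optimistic algorithm also needs error bounds at pairs it has never visited, and we derive these from the screening step.

## 2 Problem Formulation

**Episodic MDPs.** The state space $\mathcal S$ and action set $\mathcal A$ are finite but arbitrarily large. Write $z=(s,a)$ and $A=|\mathcal A|$. The reward $r(z)\in[0,1]$ is known and the transition kernel $P$ is unknown. Each episode starts at a fixed state $s_1$ and has $H$ transitions. A known initial distribution can be simulated by one extra step. Let $v^*$ be the optimal value, put $T=NH$, and define

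$$\mathrm{Regret}(N)=Nv^*-\mathbb E\sum_{n=1}^N\sum_{h=1}^H r(z_{n,h}).$$

**Composite MDPs and sparse changes.** A composite source has kernel $P^{(0)}(s'|z)=\phi(z)^\top(L^*+S^*)\psi(s')$, with $L^*$ of rank $r_0$ and $S^*$ having $s_0$ nonzero entries. The target adds a sparse matrix $D^*$ to this core. We use a more general model.

**Definition 1 (Sparse change).** The target satisfies

$$P(\cdot|z)=P^{(0)}(\cdot|z)+\sum_{i\in I}\phi_i(z)\,\mu_i(\cdot),\qquad |I|\le k.$$

The feature map $\phi(z)\in\mathbb R^p$ is known. The set $I\subseteq[p]$ and the signed measures $\mu_i$ are unknown. The source $P^{(0)}$ is any sub-stochastic kernel.

In a composite MDP, $\mu_i(s')=(D^*\psi(s'))_i$, so $e$ changed entries give $k\le e$. The case $P^{(0)}=0$ is the single-task sparse linear MDP.

**Assumption 1 (Regularity).**

(i) $\|\phi(z)\|_\infty\le1$, $\|\phi(z)\|_2\le C_\phi$ and $\|\mu_i\|_1\le b$. The numbers $k\ge1$, $b\ge1$ and $1\le C_\phi\le\sqrt p$ are known.

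(ii) The agent has a sub-stochastic pilot $\hat P^{(0)}$ with $\|\hat P^{(0)}(\cdot|z)-P^{(0)}(\cdot|z)\|_1\le\eta:=T^{-1/2}$ for all $z$.

Part (ii) is the regime of abundant source data. With a less accurate pilot, the results can be applied to blocks of $\lfloor 1/(\eta^2H)\rfloor$ episodes.

**Definition 2 (Hybrids and windfall).** For $J\subseteq I$, let $P^J=P^{(0)}+\sum_{i\in J}\phi_i\mu_i$. When these are transition kernels, let $v^J$ be their optimal values, and put

$$\underline v=\min_{J\subseteq I}v^J,\qquad \Delta=v^*-\underline v.$$

**Assumption 2 (Valid hybrids).** Every $P^J$ is a transition kernel.

**Remark 1.** Assumption 2 holds for tabular features. It also holds for soft aggregation, where $\phi(z)$ is a vector of mixing weights and each change replaces one mixture component. A third case is that of *failure modes*: $\phi\ge0$, and each $\mu_i$ only moves mass into an absorbing state with no reward. In this case $\Delta=0$. In general, $\Delta=0$ concerns only optimal values and allows a change to help at some pairs.

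## 3 Transition Transfer from an Arbitrary Source

### 3.1 Branching Transfer $Q$-Learning

Both of our algorithms use one planning routine. Given transitions $(z_t,s_t')$, let $X$ be the matrix with rows $\phi(z_t)^\top$ and columns $X_i$. We call $\|X_i\|^2$ the *exposure* of feature $i$. For $F\subseteq[p]$ and $\lambda\ge1$, put

$$\|u\|_{[\lambda]}^2=\|Xu\|^2+\lambda\|u\|^2,\qquad \Lambda_{F,\lambda}=X_F^\top X_F+\lambda\mathbf I,$$

$$\omega_{F,\lambda}(z)=\|\phi_F(z)\|_{\Lambda_{F,\lambda}^{-1}}=\max\{u^\top\phi(z):\operatorname{supp}u\subseteq F,\ \|u\|_{[\lambda]}\le1\}.\tag{1}$$

Let $K$ be the least integer with $K\ge2k$ and $4^K\ge(K(T+1))^k$, so that $K=O(k\log(2kT))$. Set

$$R=kH,\qquad \beta=C_0K\sqrt{H\iota}.$$

In this section $\iota=\log(3kbT)$. The constants $C_0,C_1$ are large and universal, and $\tilde O$ hides powers of $\iota$.

**Routine** $\mathrm{Plan}(B,G,\lambda,\rho)$, for $B\subseteq G\subseteq[p]$ and $\lambda,\rho\ge1$.

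1. For a function $V$, put $y(V)_t=V(s_t')-\hat P^{(0)}V(z_t)$ and
$$\hat PV(z)=\hat P^{(0)}V(z)+\phi_B(z)^\top\Lambda_{B,\lambda}^{-1}X_B^\top y(V).$$
2. For $i\in G$, let $u_i$ minimize $\|u\|_{[1]}$ over $\mathbf e_i+\operatorname{span}\{\mathbf e_j:j\in B\}$. Put $u_0=0$ and $\alpha=\beta+2kb\rho\sqrt\lambda$.
3. For each $i\in G\cup\{0\}$, set $V^i_{H+1}=0$ and compute, for $h=H,\dots,1$,
$$Q_h^i=\operatorname{clip}_{[0,R]}\Big[r+\hat PV^i_{h+1}+R\big(\eta+\alpha\,\omega_{B,\lambda}+kb\,|u_i^\top\phi|\big)\Big],\qquad V_h^i(s)=\max_aQ^i_h(s,a).\tag{2}$$
4. Choose $i^*$ maximizing $V_1^i(s_1)$, and return the greedy policy of $Q^{i^*}$.

In this section $B=G$. Then every $u_i$ is zero, and the routine is optimistic least-squares value iteration (Jin et al., 2020) with the source as an offset.

**Algorithm 1 (Branching-TQL).** Put

$$n_0=\big\lfloor N^{1/(k+1)}/(2C_\phi^2H)\big\rfloor,\qquad \Gamma=C_1RH(\beta+2kb)\sqrt{k\iota}.$$

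Maintain a tree of learners, each with a label $G\subseteq[p]$ and its own data. Start with a root labelled $\emptyset$. A node that has played $m$ episodes with average return $\hat v$ has index $\hat v+\Gamma/\sqrt m$, which is infinite for $m=0$. In each episode:

1. Select a node of largest index.
2. If it has played $n_0$ episodes, *commit*. In all remaining episodes, play a uniformly random one of its $n_0$ policies.
3. Otherwise, play $\mathrm{Plan}(G,G,1,1)$ computed from its data, and add the episode to its data.
4. If $|G|<k$, give the node a child labelled $G\cup\{i\}$ for each $i\notin G$ whose exposure in its data has just exceeded $1$. Children start with no data.

If $n_0=0$, play arbitrarily.

### 3.2 Regret Analysis of Branching-TQL

Put $J=I\cap G$. An input to Plan is *valid* if $|B|\le K$, $P^J$ is a transition kernel, and

$$\|u_i\|_{[1]}\le\rho\ \ (i\in G),\qquad \|X_i\|^2\le\lambda\ \ (i\in I\setminus G).$$

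**Lemma 1 (Transition Estimation Error).** Consider a node of Algorithm 1, or Algorithm 2 below. With probability at least $1-N^{-2}$, for every valid input, every $V=V_h^i$ and every $z$,

$$|\hat PV(z)-P^JV(z)|\le R\Big(\eta+\alpha\,\omega_{B,\lambda}(z)+b\sum_{j\in J}|u_j^\top\phi(z)|\Big).$$

So the routine estimates a hybrid. A change with little exposure barely affects the estimate, even at pairs where that change is large.

**Theorem 1 (Regret Upper Bound).** Under Assumptions 1 and 2, Algorithm 1 satisfies

$$\mathrm{Regret}(N)\le N\Delta+\tilde O\big(C_\phi\,b\,k^{5/2}H^3\,N^{1-\frac1{2k+2}}\big).$$

It runs in time polynomial in $k,p,|\mathcal S|,A,H,N$.

**Theorem 2 (Regret Lower Bounds).** Let $H\ge2$. Each statement below concerns a family of two-state composite MDPs with a common, exactly known, rank-one source. Assumptions 1 and 2 hold with $C_\phi=1$ and $b=2$.

(a) For all $k$ and $N$, there is a family with $k$ changed entries, $\Delta=0$ and $\log p=O(k+\log T)$, on which every algorithm has worst-case regret at least

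$$\frac{T^{1-\frac1{2k+2}}}{230\sqrt k}.$$

(b) Let $A\ge8$ and $0<\epsilon\le\min\{1/4,\sqrt{A/T}/20\}$. There is a family with one changed entry, $p=A+1$ and $\Delta=\epsilon(H-1)$, on which every algorithm has worst-case regret at least $\epsilon T/4\ge N\Delta/4$.

**Remark 2.** The exponent in Theorem 1 is thus exact for every $k$, under both row sparsity and entrywise sparsity. Part (b) is the familiar needle-in-a-haystack example. It shows that the term $N\Delta$ cannot be removed. Part (a) shows that dimension-free $\sqrt N$ regret is impossible even when all changes are harmful. In particular, the eigenvalue condition of Chai, Chen and Yang cannot simply be deleted from their analysis.

### 3.3 Challenge and Proof Sketch

If a run performs worse than the source predicts, some changed feature must have had substantial exposure. The Euclidean bound on $\phi$ leaves about $\varepsilon^{-2}$ suspects at accuracy $\varepsilon$. It is tempting to add them all to one linear model. However, regression on $\varepsilon^{-2}$ features can amplify the remaining misspecification by $\varepsilon^{-1}$, which cancels the gain.

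Algorithm 1 instead gives each suspect its own learner, so no regression has more than $k$ features. At every moment, some node has a label inside $I$ and has seen almost nothing of the other changes. Its index is at least $\underline v$. As in methods for combining bandit algorithms (Cutkosky et al., 2020), this limits the loss of every node that is selected. There are about $\varepsilon^{-2k}$ nodes, each with a budget of $\varepsilon^{-2}$ episodes.

The lower bound shows that this branching cost is unavoidable. It arranges $k$ harmful changes so that together they penalize all but one of about $\varepsilon^{-2k}$ actions by the same amount.

## 4 Transition Transfer under Observable Changes

In Theorem 2(a), all changes have the same effect on the next state. We now exclude this. Let $\chi_1,\dots,\chi_q:\mathcal S\to[-1,1]$ be known test functions. Define $W\in\mathbb R^{p\times q}$ by $W_{ij}=\mu_i(\chi_j)$ for $i\in I$, with all other rows zero.

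**Assumption 3 (Observability).** For a known $\gamma\in(0,b]$ and each $i\in I$, there is an unknown $x_i\in\mathbb R^q$ with $Wx_i=\mathbf e_i$ and $\|x_i\|_1\le1/\gamma$. Write $\kappa=b/\gamma$.

**Remark 3.** In a composite MDP, take $\chi=K_\psi^{-1}\psi$, where $K_\psi=\sum_{s'}\psi(s')\psi(s')^\top$ and $\psi$ is scaled so that $|\chi_j|\le1$. Then $W=D^*$. Suppose $D^*$ has $e$ nonzero entries and its nonzero rows are linearly independent, with least singular value $\sigma$. The pseudoinverse then gives $\gamma=\sigma/\sqrt e$. The assumption resembles observability conditions for partially observed MDPs (Even-Dar et al., 2007).

### 4.1 Screened Transfer $Q$-Learning

In this section $\iota=\log(3pqkb\kappa T)$. Put

$$\tau=(\beta+b\sqrt k)/\gamma,\qquad \rho=42k\kappa\tau.$$

Let $Y$ have columns $y(\chi_j)$. Form the augmented matrices $\bar X=\binom{X}{\mathbf I_p}$ and $\bar Y=\binom{Y}{0}$, so that $\|\bar Xu\|=\|u\|_{[1]}$. Let $\Pi_F$ be the orthogonal projection onto the span of $\bar X_F$.

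**Step I (Screening).** Start with $\mathcal C=[p]$ and an empty list $F$. An index $i$ *passes* if

$$\min_{\|x\|_1\le1/\gamma}\|\Pi_F(\bar X_i-\bar Yx)\|\le\tau.\tag{3}$$

Repeat the following until neither rule applies.

- If some $i\in\mathcal C$ does not pass, delete it from $\mathcal C$ and from $F$.
- Otherwise, if some $i\in\mathcal C$ has $\|\bar X_i-\Pi_F\bar X_i\|>6\tau$, append it to $F$.

Each index is appended at most once and deleted at most once. Test (3) is a convex quadratic program.

**Step II (Selection).** Given $E\subseteq[p]$, put $G=\mathcal C\cap E$. Starting from $B=\emptyset$, append any $i\in G$ with $\|\bar X_i-\Pi_B\bar X_i\|>\rho$, until none remains.

**Algorithm 2 (Screened-TQL).** In each episode, apply Steps I and II to all past data and play $\mathrm{Plan}(B,G,\lambda,\rho)$. There are two modes.

- *Local mode:* $\lambda=C_\phi\sqrt T$ and $E=\{i:\|X_i\|^2>\lambda\}$.
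- *Global mode:* $\lambda=1$ and $E=[p]$.

Both modes run in time polynomial in $k,p,q,|\mathcal S|,A,H,N$. If $\hat P^{(0)}=0$, value functions are needed only at observed states, so the time does not depend on $|\mathcal S|$.

### 4.2 Regret Analysis of Screened-TQL

**Lemma 2 (Screening).** Under Assumptions 1 and 3, with probability at least $1-N^{-2}$, the following hold in every episode:

(i) $I\subseteq\mathcal C$;

(ii) each $i\in\mathcal C$ has a vector $a_i$ supported on $I$ with $\|\mathbf e_i-a_i\|_{[1]}\le\rho/3$;

(iii) $|B|<K$.

**Theorem 3 (Regret without Coverage).** Under Assumptions 1–3, the local mode satisfies

$$\mathrm{Regret}(N)\le N\Delta+\tilde O\big(C_\phi^{1/2}\,b\,\kappa^4k^7H^{13/4}\,N^{3/4}\big).$$

**Remark 4.** For $k=1$, both families in Theorem 2 are observable with $\kappa=1$. Hence the exponent $3/4$ and the term $N\Delta$ are both necessary.

**Remark 5 (Transitions versus values).** In the family of Theorem 2(a), let each of the $k$ changes lead to its own copy of the zero-reward state. The indicators of these copies give observability with $\gamma=1$, so Theorem 3 applies. Rewards and optimal $Q$-values are the same on all copies. An algorithm that sees states only through those quantities therefore still suffers regret of order $N^{1-1/(2k+2)}$. Sun et al. (2019) give a separation of a similar kind for factored MDPs.

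To collect the windfall, the agent must pay to search for it. Define

$$C_{\rm cov}=\sum_z\max_\pi\frac1H\sum_{h=1}^H\mathbb P^\pi(z_h=z).$$

**Theorem 4 ($\sqrt N$ Regret for Arbitrary Windfalls).** Under Assumptions 1 and 3, the global mode satisfies

$$\mathrm{Regret}(N)\le\tilde O\Big(b\,\kappa^2k^{11/2}\sqrt{\min\{p,C_{\rm cov}\}\,H^5N}\Big).$$

Moreover, $C_{\rm cov}\le(r_0+s_0+k+1)A$ for a composite source, and $C_{\rm cov}\le(k+1)A$ for a sparse linear MDP.

**Remark 6.** This recovers the $\sqrt{H^5N}$ rate of Chai, Chen and Yang without their eigenvalue condition or their $\ell_0$-constrained optimization. The price is observability, a larger power of the sparsity, and the factor $\min\{p,C_{\rm cov}\}$. Theorem 2(b) with $\epsilon=\sqrt{A/T}/20$ shows that the last factor is necessary. The algorithm does not need to know $C_{\rm cov}$, and the bound does not involve $C_\phi$.

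### 4.3 Challenges and Proof Sketch of Screened-TQL

The first difficulty is that $I$ cannot be identified. Many features may agree on the data and differ elsewhere. Screening keeps all of them, but certifies that on the data they lie near one $k$-dimensional space.

The second difficulty is optimism. The error in Lemma 1 is a sum over the unknown set $J$. A bonus for one feature does not dominate this sum. We instead show that the *average* of the value functions belonging to the features in $J$ is optimistic. Clipping at $H$ would break this argument, which is why (2) clips at $kH$.

The third difficulty arises in local mode, where $B$ changes over time and the bonus is inflated by $\sqrt\lambda$. By Lemma 2(ii), the inflated part can be charged to the $k$ true features. The rest is charged to the exposed features, of which there are at most $C_\phi^2T/\lambda$. The two costs scale as $\sqrt{\lambda T}$ and $C_\phi T/\sqrt\lambda$, and balancing them gives $T^{3/4}$.

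## 5 Discussion

Without coverage, the value of a source depends on two things: whether the changes create new opportunities, and whether they can be told apart. The number of changes sets the regret exponent in the worst case. Under observability, it affects only a polynomial factor.

Several questions remain. We have not optimized the powers of $k$, $H$ and $\kappa$, and the algorithms need bounds on $k$, $b$ and $\gamma$. Changes of intermediate rank may give intermediate exponents. We also do not know whether Theorem 4 can hold in polynomial time without observability, since that setting contains sparse regression with a single response.

---

# Supplementary Material

**Notation.** Unmarked norms are Euclidean, and $\|x\|_M^2=x^\top Mx$. We write $\mu(V)=\sum_s\mu(s)V(s)$ and $PV(z)=\sum_{s'}P(s'|z)V(s')$. A *learner* is either one node of Algorithm 1 or the whole of Algorithm 2. Its *pool* is its label in the first case and $[p]$ in the second. Episodes are counted within the learner. A data-dependent function evaluated at $z_{n,h}$ uses the data from before episode $n$.

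## A Analysis of the Planning Routine

### A.1 Confidence region

By Definition 1,

$$y(V)=\sum_{i\in I}\mu_i(V)X_i+\xi(V),\qquad \xi(V)_t=\big[V(s_t')-PV(z_t)\big]+(P^{(0)}-\hat P^{(0)})V(z_t).\tag{4}$$

Let $\mathcal V$ consist of all functions generated by a recursion $V_{H+1}=0$,

$$V_h(s)=\max_a\operatorname{clip}_{[0,R]}\big[r+R\eta+\hat P^{(0)}V_{h+1}+\theta_h^\top\phi+\|U^\top\phi\|+|u^\top\phi|\big](s,a).$$

Here $\theta_1,\dots,\theta_H$, $u$ and the $K$ columns of $U$ are supported on a common set of at most $K+1$ indices of the pool. Their entries are bounded by $L=R(\sqrt T+\alpha+kb\rho)$.

For a valid input, all functions in (2) lie in $\mathcal V$. Indeed, the regression coefficients have norm at most $\|y(V)\|\le R\sqrt T$, and we may take $U=R\alpha\Lambda_{B,\lambda}^{-1/2}$ and $u=Rkb\,u_i$.

**Lemma 3.** With probability at least $1-N^{-2}$, in every episode and for every subset $B$ of the pool with $|B|\le K$,

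$$\|X_B^\top\xi(V)\|_{\Lambda_{B,1}^{-1}}\le R\beta\qquad\text{for all }V\in\mathcal V.$$

For Algorithm 2, on the same event, $\|X_B^\top\xi(\chi_j)\|_{\Lambda_{B,1}^{-1}}\le\beta$ for all $j$.

*Proof.* We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $\varepsilon_t$ be martingale differences bounded by $\sigma$, and let the rows of $X_B$ be predictable. Then with probability at least $1-\delta$, at all times,

$$\|X_B^\top\varepsilon\|^2_{\Lambda_{B,1}^{-1}}\le\sigma^2\big(\log\det\Lambda_{B,1}+2\log(1/\delta)\big).$$

Here $\log\det\Lambda_{B,1}\le K\log(1+T)$.

The pilot is sub-stochastic. So changing every parameter entry by at most $\zeta$ changes each $V_h$ by at most $3H(K+1)^2\zeta$. For each support there are $O(K^2H)$ entries, and $\log L=O(\iota+\log C_0)$. Hence $\mathcal V$ has a $1/T$-net in the supremum norm whose logarithmic size is $O(K^2H(\iota+\log C_0))$.

Apply the cited inequality to the bracketed term of (4). Take a union bound over the net, the sets $B$ and, for Algorithm 2, the tests. For any vector $w$ and $\lambda\ge1$,

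$$\|X_B^\top w\|_{\Lambda_{B,\lambda}^{-1}}\le\|w\|.\tag{5}$$

So the net error adds at most $2$, and the pilot error adds at most $R\eta\sqrt T=R$. The total is $O\big(RK\sqrt{H(\iota+\log C_0)}\big)$, which is at most $R\beta$ for large $C_0$. For the tests, replace $R$ by $1$. ∎

**Proof of Lemma 1.** Work on the event of Lemma 3 and fix $z$. Write $\omega=\omega_{B,\lambda}(z)$ and $\mathsf Lw=\phi_B(z)^\top\Lambda_{B,\lambda}^{-1}X_B^\top w$. By (5), $|\mathsf Lw|\le\omega\|w\|$. By (4),

$$\hat PV-P^JV=(\hat P^{(0)}-P^{(0)})V+\mathsf L\xi(V)+\sum_{j\in J}\mu_j(V)(\mathsf LX_j-\phi_j)+\sum_{j\in I\setminus J}\mu_j(V)\,\mathsf LX_j.$$

The first two terms are at most $R\eta$ and $R\beta\omega$ in absolute value, and $|\mu_j(V)|\le Rb$. For $j\in I\setminus J$, validity gives $|\mathsf LX_j|\le\sqrt\lambda\,\omega$.

For $j\in J$, write $\mathbf e_j=u_j+c_j$ with $c_j$ supported on $B$. If $j\in B$, then $c_j=\mathbf e_j$. Otherwise $\|c_j\|\le\|u_j\|$. In both cases $\|c_j\|\le\rho$. Since $\mathsf LXc_j=c_j^\top\phi-\lambda\phi_B^\top\Lambda_{B,\lambda}^{-1}c_j$,

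$$|\mathsf LX_j-\phi_j|\le|\mathsf LXu_j|+|u_j^\top\phi|+\sqrt\lambda\,\rho\,\omega\le|u_j^\top\phi|+2\rho\sqrt\lambda\,\omega.$$

Summing over the at most $k$ indices gives the claim. ∎

### A.2 Upper confidence bound

**Lemma 4.** On the event of Lemma 3, a valid input gives $V_1^{i^*}(s_1)\ge v^J$.

*Proof.* List the elements of $J$ as $i_1,\dots,i_k$, padding with the index $0$. Let $\bar Q_h$ and $\bar V_h$ be the averages of $Q_h^{i_l}$ and $V_h^{i_l}$ over $l$. Let $Q^J_h,V_h^J$ be the optimal value functions of $P^J$. We show that $\bar V_h\ge V_h^J$ by backward induction. The case $h=H+1$ is trivial.

Fix $z$. If $Q_h^{i_l}(z)=R$ for some $l$, then nonnegativity of the other terms gives

$$\bar Q_h(z)\ge R/k=H\ge Q_h^J(z).$$

Otherwise each $Q_h^{i_l}(z)$ is at least its unclipped value. Lemma 1 then gives

$$Q_h^{i_l}\ge r+P^JV_{h+1}^{i_l}+Rb\Big(k|u_{i_l}^\top\phi|-\sum_{j\in J}|u_j^\top\phi|\Big)\quad\text{at }z.$$

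The last term averages to zero over $l$. Since $P^J$ is nonnegative,

$$\bar Q_h(z)\ge r(z)+P^J\bar V_{h+1}(z)\ge Q_h^J(z).$$

Thus $\bar V_h\ge\max_a\bar Q_h\ge V_h^J$. Finally, $V_1^{i^*}(s_1)\ge\bar V_1(s_1)$. ∎

### A.3 One-step bound and regret decomposition

Define

$$g=2\alpha\,\omega_{B,\lambda}+kb\,|u_{i^*}^\top\phi|+b\sum_{j\in J}|u_j^\top\phi|+b\sum_{j\in I\setminus J}|\phi_j|.\tag{6}$$

For a valid input and $j\in I\setminus J$, we have $\|\mathbf e_j\|_{[\lambda]}\le\sqrt{2\lambda}$. By (1),

$$b\sum_{j\in I\setminus J}|\phi_j|\le\alpha\,\omega_{I,\lambda}.\tag{7}$$

**Lemma 5.** With probability at least $1-2N^{-2}$, the following holds for every $m\le N$ such that the learner's first $m$ inputs are valid:

$$\sum_{n\le m}\Big(v^{J_n}-\sum_hr(z_{n,h})\Big)\le R\sum_{n\le m}\sum_h\min\{1,g(z_{n,h})\}+5R\sqrt{mH\iota}.$$

*Proof.* Drop the superscript $i^*$. We have $|P^JV-PV|\le Rb\sum_{j\in I\setminus J}|\phi_j|$. Together with Lemma 1, this bounds the unclipped value in (2) by $r+PV_{h+1}+R(2\eta+g)$. That bound is nonnegative, and $Q_h\le R$. Therefore

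$$Q_h\le r+PV_{h+1}+2R\eta+R\min\{1,g\}.$$

Along an episode $V_h(s_h)=Q_h(z_h)$. Telescoping gives

$$V_1(s_1)-\sum_hr(z_h)\le2RH\eta+R\sum_h\min\{1,g(z_h)\}+\sum_h\big[PV_{h+1}(z_h)-V_{h+1}(s_{h+1})\big].$$

The bracketed terms are martingale differences bounded by $R$. By Azuma's inequality and a union bound over $m$, their sum over $m$ episodes is at most $R\sqrt{6mH\log N}$, with probability at least $1-N^{-2}$. Also $mH\eta\le\sqrt{mH}$. Now apply Lemma 4. ∎

**Lemma 6 (Elliptical potential).** For every realization, every $F\subseteq[p]$ and all $c,\lambda\ge1$,

$$\sum_{n\le m}\sum_h\min\{1,c\,\omega_{F,\lambda}(z_{n,h})\}\le cH\sqrt{2|F|\,m\log(1+T)}.$$

*Proof.* Put $\Omega_n=\sum_h\omega_{F,\lambda}(z_{n,h})^2$. Episode $n$ multiplies $\det\Lambda_{F,\lambda}$ by at least $1+\Omega_n$. The total growth is at most $(1+T)^{|F|}$. Hence

$$\sum_n\min\{1,\Omega_n\}\le2|F|\log(1+T).$$

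Now use $\sum_h\min\{1,\omega_{F,\lambda}(z_{n,h})^2\}\le H\min\{1,\Omega_n\}$ and the Cauchy–Schwarz inequality over $mH$ terms. ∎

## B Regret Analysis for Branching-TQL

**Proof of Theorem 1.** If $n_0=0$, the claimed bound exceeds $NH$. Assume $n_0\ge1$.

*Size of the tree.* The exposures in one node sum to at most $C_\phi^2Hn_0$, which therefore bounds its number of children. So the number of nodes satisfies

$$\mathcal N\le(2C_\phi^2Hn_0)^k,\qquad \mathcal Nn_0\le N.$$

*Good event.* When a node is created, generate an independent copy of its whole $n_0$-episode run, and reveal it one episode at a time. This does not change the law of the algorithm. There are at most $N$ nodes. So with probability at least $1-3/N$, every run satisfies Lemma 5, and its final average return exceeds the average value of its policies by at most $\Gamma/\sqrt{n_0}$. The second statement follows from Azuma's inequality. The complementary event contributes $O(H)$ to the regret.

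*A clean node always exists.* Call a node *clean* if $G\subseteq I$ and every $i\in I\setminus G$ has exposure at most $1$ in its current data. Suppose a node with $G\subseteq I$ is not clean. Then $|G|<k$, and it has a child whose label is a larger subset of $I$. Starting at the root, we reach a clean node within $k$ steps.

*A clean node has index at least $\underline v$.* Exposures only increase, so all past inputs of a clean node were valid. All its $u_i$ vanish, and $\omega_{G,1}\le\omega_{I,1}$ by (1). By (6) and (7), $g\le3\alpha\,\omega_{I,1}$, where $\alpha=\beta+2kb$. Lemmas 5 and 6 show that after $m$ episodes

$$m(\underline v-\hat v)\le3R\alpha H\sqrt{2km\log(1+T)}+5R\sqrt{mH\iota}\le\Gamma\sqrt m.$$

*Conclusion.* Every selected node therefore has index at least $\underline v$. Apply this at the last time a node is played before commitment. Its total shortfall relative to $\underline v$ is at most $\Gamma\sqrt{n_0}+H$. Summed over nodes, the shortfall is at most

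$$2\Gamma\mathcal N\sqrt{n_0}\le2\Gamma N/\sqrt{n_0}.$$

At commitment, the chosen policies have average value at least $\underline v-2\Gamma/\sqrt{n_0}$. Hence

$$\mathrm{Regret}(N)\le N\Delta+4\Gamma N/\sqrt{n_0}+O(H).$$

Finally, $n_0\ge N^{1/(k+1)}/(4C_\phi^2H)$ and $\Gamma=\tilde O(bk^{5/2}H^{5/2})$. ∎

## C Lower Bounds

**Proof of Theorem 2.** Take $\mathcal S=\{0,1\}$, $s_1=0$ and $r(s,a)=s$. Put $\psi(0)=(\frac12,\frac12)$ and $\psi(1)=(\frac12,-\frac12)$. Features depend only on the action, and one feature is the constant $\frac12$.

The source core has a single nonzero entry, equal to $2$, in the row of the constant feature and the first column. So $P^{(0)}(\cdot|z)$ is uniform. An entry $\pm2$ in row $i$ and the second column of $D^*$ gives $\mu_i=\pm(\delta_0-\delta_1)$.

*A bandit bound.* In both families, $P(1|s,a)=\theta+\epsilon\mathbf 1\{a=a^*\}$ for an unknown $a^*$. The parameters satisfy $\theta\in[\frac14,\frac12]$, $A\ge8$ and $\epsilon\le\min\{\frac14,\sqrt{A/T}/20\}$. We follow Auer et al. (2002).

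Under the reference law with all probabilities equal to $\theta$, some action $a^*$ is played at most $T/A$ times in expectation. We have $\mathrm{KL}(\mathrm{Ber}(\theta)\,\|\,\mathrm{Ber}(\theta+\epsilon))\le16\epsilon^2/3$. By the chain rule and Pinsker's inequality, when $a^*$ is the special action it is played at most

$$\frac TA+T\sqrt{\frac{8\epsilon^2T}{3A}}\le\frac T4$$

times in expectation. Each of the first $H-1$ actions of an episode costs $\epsilon$ unless it equals $a^*$. There are $N(H-1)\ge T/2$ such actions. So the regret is at least $\epsilon T/4$.

*Part (a).* Put

$$m=\max\{8,\lceil T^{1/(k+1)}\rceil\},\qquad \epsilon=\frac1{20\sqrt{km}}.$$

The actions are the $A=m^k$ leaves of the complete $m$-ary tree of depth $k$. There is one feature for each non-root vertex $i$. Set $\phi_i(a)=\epsilon$ if $i$ is off the path from the root to $a$ but its parent is on that path. Otherwise set $\phi_i(a)=0$. Then

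$$\|\phi(a)\|^2=\tfrac14+k(m-1)\epsilon^2\le1.$$

Let $I$ be the $k$ non-root vertices on the path to $a^*$, and put $\mu_i=\delta_0-\delta_1$ for $i\in I$. For $a\ne a^*$, exactly one $i\in I$ has $\phi_i(a)\neq0$, namely the first vertex of $I$ that is off the path to $a$. For $a=a^*$, none does. Thus

$$P(1|s,a)=\tfrac12-\epsilon\,\mathbf 1\{a\ne a^*\}.$$

In every hybrid, each action succeeds with probability $\frac12$ or $\frac12-\epsilon$, and $a^*$ succeeds with probability $\frac12$. So Assumption 2 holds and $\Delta=0$.

Since $T\le m^{k+1}$, we have $\epsilon\le\sqrt{A/T}/20$. The regret is at least $T/(80\sqrt{km})$, and $m\le8T^{1/(k+1)}$ gives the claim.

*Part (b).* Use one feature $\phi_i(a)=\epsilon\mathbf 1\{a=i\}$ for each action. Take $I=\{a^*\}$ and $\mu_{a^*}=\delta_1-\delta_0$. Then $\theta=\frac12$ and $\Delta=\epsilon(H-1)$, and the bandit bound applies. ∎

## D Regret Analysis for Screened-TQL

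### D.1 Screening

The next volume estimate is of the kind used for greedy reduced bases (DeVore et al., 2013).

**Lemma 7.** Suppose $K$ ordered vectors have squared norms at most $T+1$, and each lies within $\delta\ge1$ of a common subspace of dimension at most $k$. Then one of them lies within $3\delta$ of the span of its predecessors.

*Proof.* Let $\sigma_1\ge\dots\ge\sigma_K$ be the singular values of the matrix with these columns. Then $\sigma_1^2\le K(T+1)$. By the Eckart–Young theorem, $\sum_{j>k}\sigma_j^2\le K\delta^2$. Since $K\ge2k$, the AM–GM inequality and the definition of $K$ give

$$\prod_j\sigma_j^2\le(K(T+1))^k(2\delta^2)^{K-k}\le(8\delta^2)^K.$$

The left side is the product of the squared distances of the vectors from the spans of their predecessors. ∎

**Proof of Lemma 2.** Work on the event of Lemma 3, and note that $\tau\ge1$. By (4), column $j$ of $\bar Y-\bar XW$ is $\binom{\xi(\chi_j)}{-W\mathbf e_j}$. For $|F|\le K$, its projection under $\Pi_F$ has norm at most $\beta+b\sqrt k$. Hence

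$$\|\Pi_F(\bar Y-\bar XW)x\|\le\tau\qquad\text{whenever }|F|\le K\text{ and }\|x\|_1\le1/\gamma.\tag{8}$$

Suppose $|F|\le K$ at some point in Step I. By (8), every $i\in I$ passes, with witness $x_i$. Any index $i$ that passes with witness $x$ satisfies

$$\|\Pi_F(\bar X_i-\bar XWx)\|\le2\tau.\tag{9}$$

If all members of $F$ pass, their columns lie within $2\tau$ of $\Pi_F\operatorname{span}(\bar X_I)$, which has dimension at most $k$. Each is more than $6\tau$ from the span of its predecessors, because deletions can only increase these distances. Lemma 7 forces $|F|<K$.

An index is appended only when all indices pass. So $|F|\le K$ holds throughout, and no member of $I$ is deleted. This proves (i).

At termination, take $i\in\mathcal C$ with witness $x$, and put $a_i=Wx$. This vector is supported on $I$, and $\|a_i\|_1\le k\kappa$. Every column indexed by $\mathcal C$, including those indexed by $I$, is within $6\tau$ of $\operatorname{span}(\bar X_F)$. With (9), this gives

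$$\|\bar X(\mathbf e_i-a_i)\|\le2\tau+6\tau+6k\kappa\tau\le14k\kappa\tau=\rho/3.$$

This proves (ii). Part (iii) follows from (ii) and Lemma 7 with $\delta=\rho/3$. ∎

On this event, all inputs to Plan are valid. Step II ensures $\|u_i\|_{[1]}\le\rho$, and (i) gives $I\setminus G=I\setminus E$. In local mode, $P^J$ is a kernel by Assumption 2. In global mode, $J=I$ and $P^J=P$.

### D.2 Local mode

**Proof of Theorem 3.** The sets $E$ increase with time. Let $F^*$ be the union of $I$ and the last of them. Exposures sum to at most $C_\phi^2T=\lambda^2$, so $|F^*|\le\lambda+k$.

We first compare $\omega_{B,\lambda}$ with widths whose index sets do not change. Let $w$ be supported on $B$ with $\|w\|_{[\lambda]}\le1$. Then $\|w\|_1\le\sqrt{K/\lambda}$. Using Lemma 2(ii), write $w=w'+w''$, where

$$w'=\sum_{j\in B}w_ja_j,\qquad w''=\sum_{j\in B}w_j(\mathbf e_j-a_j).$$

The vector $w''$ is supported on $F^*$, and $\|w''\|_{[1]}\le(\rho/3)\sqrt{K/\lambda}$. The vector $w'$ is supported on $I$, and

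$$\|w'\|_{[\lambda]}\le1+\sqrt\lambda\,\|w''\|_{[1]}\le\rho\sqrt K.$$

By (1),

$$\omega_{B,\lambda}\le\rho\sqrt K\,\big(\omega_{I,\lambda}+\lambda^{-1/2}\omega_{F^*,1}\big).$$

Each $u_i$ is supported on $F^*$, so $|u_i^\top\phi|\le\rho\,\omega_{F^*,1}$. Also $\beta\le\gamma\tau\le b\rho$, so $\alpha\le3kb\rho\sqrt\lambda$. Substituting into (6) and (7) gives

$$g\le c\,\big(\sqrt\lambda\,\omega_{I,\lambda}+\omega_{F^*,1}\big),\qquad c=9kb\rho^2\sqrt K.$$

Lemma 6 holds for every realization, so it applies to the random set $F^*$. Since $v^{J_n}\ge\underline v$, Lemma 5 yields

$$\mathrm{Regret}(N)\le N\Delta+\tilde O\Big(RcH\sqrt N\big(\sqrt{\lambda k}+\sqrt{\lambda+k}\big)\Big).$$

The failure events contribute $O(H)$. Now substitute $R=kH$, $\rho=\tilde O(\kappa^2k^2\sqrt H)$ and $\lambda=C_\phi\sqrt{NH}$. ∎

### D.3 Global mode

**Lemma 8.** Let $w_n$ be determined before episode $n$, have at most $K+1$ nonzero entries, and satisfy $\|w_n\|_{[1]}\le1$ for the data available then. Put $f_n=\min\{1,|w_n^\top\phi|\}$. Then

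$$\mathbb E\sum_{n,h}f_n(z_{n,h})=\tilde O\big(H\sqrt{K\min\{p,C_{\rm cov}\}N}\big).$$

*Proof.* The bound with $p$ follows from (1) and Lemma 6 with $F=[p]$. For $C_{\rm cov}$ we follow Xie et al. (2023). We may assume $C_{\rm cov}\le N$, since otherwise the bound is trivial.

Let $d_n$ be the state-action distribution of episode $n$ given the past, averaged over $h$. Put $D_n=\sum_{m<n}d_m$.

For a fixed function $f$ with values in $[0,1]$, let $Z_m=H^{-1}\sum_hf(z_{m,h})^2$. Since $\exp(-x)\le1-x/2$ on $[0,1]$, the process $\exp\sum_m\big(\frac12d_m(f^2)-Z_m\big)$ is a supermartingale. So with probability at least $1-\delta$, for all $n$,

$$D_n(f^2)\le2\sum_{m<n}Z_m+2\log(1/\delta).$$

Apply this to a grid of $(K+1)$-sparse vectors in $[-1,1]^p$ with mesh $1/(N(K+1))$. The grid has logarithmic size $O(K\iota)$, and rounding changes $f^2$ by at most $2/N$. Since $\|Xw_n\|\le1$, with probability at least $1-1/N$,

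$$D_n(f_n^2)=O(K\iota)\qquad\text{for all }n.$$

Let $\bar d(z)$ be the summand in the definition of $C_{\rm cov}$, so that $d_n\le\bar d$. Split $\sum_{n,z}d_n(z)f_n(z)$ according to whether $D_n(z)<\bar d(z)$. The terms where this holds contribute at most $2C_{\rm cov}$.

For the remaining terms, $d_n/D_n\le1$, so $d_n/D_n\le2\log(D_{n+1}/D_n)$. Their sum of $d_n^2/D_n$ is therefore at most $2C_{\rm cov}\log N$. By the Cauchy–Schwarz inequality, they contribute at most

$$\Big(2C_{\rm cov}\log N\cdot\sum_nD_n(f_n^2)\Big)^{1/2}=\tilde O\big(\sqrt{C_{\rm cov}KN}\big).$$

Multiply by $H$ and take expectations. ∎

**Proof of Theorem 4.** Here $J=I$, so $v^J=v^*$ and the last term of (6) is absent. Choose a basis $w^{(1)},\dots,w^{(|B|)}$ of the vectors supported on $B$ that is orthonormal for $\|\cdot\|_{[1]}$. Then

$$\omega_{B,1}\le\sum_l|w^{(l)\top}\phi|.$$

On the event of Lemma 2, $g$ is thus at most a sum of terms $c_l|w^\top\phi|$ with $w$ as in Lemma 8:

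- at most $K$ terms with $c_l=2\alpha$, from the basis;
- one term with $c_l=kb\rho$, from $u_{i^*}/\rho$;
- at most $k$ terms with $c_l=b\rho$, from $u_j/\rho$ for $j\in I$.

Set these vectors to zero in any episode where the conclusions of Lemma 2 fail, and pad missing terms with zero vectors. All of them are determined before the episode. The coefficients are at least $1$ and sum to $O(Kkb\rho)$. Lemmas 5 and 8 give

$$\mathrm{Regret}(N)=\tilde O\Big(R\cdot Kkb\rho\cdot H\sqrt{K\min\{p,C_{\rm cov}\}N}\Big),$$

which is the stated bound.

Finally, let $\ell$ be the rank of $P$. Choose $\ell$ rows $z_1,\dots,z_\ell$ of maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008). So for all $\pi$ and $h$,

$$\mathbb P^\pi\big(z_h=(s,a)\big)\le\mathbf 1\{s=s_1\}+\sum_{j\le\ell}P(s|z_j).$$

Summing over $(s,a)$ gives $C_{\rm cov}\le(\ell+1)A$. We have $\ell\le r_0+s_0+k$ for a composite source, and $\ell\le k$ when $P^{(0)}=0$. ∎
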